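# Regular Listening Is Asymptotically Optimal for a Half-Duplex Cognitive Relay with Many Primary Bands and Constant Admission Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive radio user relays for $M$ primary users on orthogonal bands and merges idle bands to send its own packets. El Shafie, Khattab and Poor analyzed this network for $M=2$ with a radio that listens on one band while transmitting on the other. We ask what remains of the stability region when each slot must be spent either listening or transmitting. Admission probabilities stay constant, as in their protocol, but scheduling may follow any causal rule. Among listening patterns fixed in advance, evenly spaced periodic ones approach the largest spare airtimes on all bands at once. Adapting the pattern to the queues gains only $O(M^{-1/2})$ per band on average, if the direct-link success probabilities are bounded away from zero. For identical bands whose relay links are better than the direct links, this determines the limit of the stability region as $M\to\infty$. When the success probabilities are small, the limiting maximum primary load obeys an explicit square-root law. Finally, half of every rate vector supported by the full-duplex protocol can be kept, and no larger fraction holds for all networks.

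## I. Introduction

A cognitive radio user that forwards undelivered primary packets empties the primary queues sooner, and so earns idle slots for itself. On a single band it needs only a half-duplex radio, since it listens when the band is busy and transmits when the band is idle. On several bands the two tasks conflict, because some bands are busy while others are idle.

In [1], Simeone *et al.* study the stable throughput of a cognitive relay serving one primary user. In [2], Urgaonkar and Neely give an optimal dynamic cooperation policy for one primary queue. Chatzidiamantis *et al.* [3] show, again for one primary queue, that randomized rules based on sensing alone match general policies. The authors of [4] and [5] consider several primary users with a common receiver and give priority to relayed traffic. In [6], El Shafie, Khattab and Poor consider two primary users on orthogonal bands, with tunable admission factors and band merging. Their secondary user is full duplex across bands, so it overhears every busy band in every slot. In [7], merging is extended to many bands without relaying.

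In this work, we remove the full-duplex assumption of [6]. Unlike in [3], flow conservation does not give the answer. We must determine how many listening slots unavoidably find a primary queue empty. We prove that, among patterns fixed in advance with a given density, the evenly spaced one minimizes this waste for all arrival and link parameters (Theorem 1). We then bound the value of adapting the pattern (Theorem 2). For identical bands with a relay link better than the direct link, we obtain the many-band stability region (Theorem 3). We also give a closed form for its maximum primary load, exact in the limit of small success probabilities (Theorem 4). The worst-case loss relative to the protocol of [6] is exactly a factor of two (Theorem 5).

The closest precedent for Theorem 1 is Hajek's theorem that evenly spaced splitting sequences minimize a mean queue length [8]. It is extended to vacation and polling models in [9], [10]. These results rest on multimodularity, which our cost lacks. We instead compare an optimal pattern with a sliding family of regular ones, an idea from Aubry–Mather theory [11]. The comparison uses a ratio order and a summation by parts like that behind the interval dominance order [12]. Theorem 2 exploits the fact that a listen/transmit decision is a single bit, as is familiar from half-duplex relay channels [13].

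Section II specifies the network. Section III contains the results and their proofs. Section IV evaluates an example from [6], and Section V concludes.

## II. System Model

We use the model of [6] with $M$ bands. Time is slotted, buffers are infinite, and all queues start empty. Primary user $m$ has Bernoulli arrivals of rate $\lambda_m\in(0,1)$ and transmits on band $m$ whenever its queue is nonempty. Its receiver decodes with probability $p_m>0$. With probability $q_m>0$, the receiver fails but the link to the secondary user is not in outage, where $p_m+q_m<1$. Arrivals and link outages are independent across slots, queues and links.

The secondary user has one relaying queue per band and a queue of its own with Bernoulli arrivals of rate $\lambda_{\rm s}$. It senses all bands perfectly at the start of slot $t$ and then selects a mode $U_t$.

- If $U_t=1$, it *listens* on all bands and sends no data. An overheard, undelivered packet of user $m$ is admitted with a constant probability $\alpha_m$, independently of everything else. The packet then leaves the primary queue.
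- If $U_t=0$, it *transmits* and overhears nothing. An idle band $m$ may carry a packet from relaying queue $m$, which succeeds with probability $r_m>0$. The remaining idle bands may be merged to carry one secondary packet, whose success probability depends on the merged set.

Sensing and error-free acknowledgements occupy separate parts of the slot and are available in both modes. A *policy* consists of the factors $\alpha_m$ and a causal, possibly randomized rule for choosing modes and assigning bands. The rule may use all queue lengths, but not the current fading.

Put $\mu_m=p_m+\alpha_mq_m$. Primary queue $m$ evolves as
$$Q_{m,t+1}=(Q_{m,t}-S_{m,t})^++A_{m,t},\tag{1}$$
where $A_{m,t}$ is the arrival indicator. The service indicator $S_{m,t}$ has mean $\mu_m$ if $U_t=1$ and mean $p_m$ if $U_t=0$.

Band $m$ is *spare* in a slot if $U_t=0$ and the band is idle and not assigned to relaying. Its *spare airtime* $\sigma_m$ is the lower limit of the expected fraction of such slots.

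## III. Stability Analysis and Problem Formulation

A queue is stable if $\lim_{x\to\infty}\liminf_{t\to\infty}\Pr\{Q_t<x\}=1$. Since $Q_t\le t$, stability implies $\mathbb E Q_t/t\to0$, so mean input and output rates agree. We use two standard results.

*Loynes' theorem* [14]: a queue with jointly stationary ergodic arrivals and service is stable if its mean service rate exceeds its mean arrival rate. Periodic schedules are covered by randomizing the phase.

*Bounded differences* [15]: let $Z$ be a function of $\nu$ independent variables, each of which can change $Z$ by at most $1$. Then $\mathbb E e^{\beta(Z-\mathbb EZ)}\le e^{\nu\beta^2/8}$ for all real $\beta$.

**Intuition:** If all bands were busy in the same slots, half-duplex operation would cost nothing. The loss comes from slots in which a band is idle while the secondary user listens. One binary decision cannot follow many independent queues, so a typical band sees a pattern that might as well have been fixed in advance. We therefore begin with one queue and a fixed pattern.

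### A. Primary User Operation

Fix a band and drop its index. Write $d=\alpha q=\mu-p$ and $\bar\mu=p+\theta d$. For a binary word $u=u_1\cdots u_n$ of modes, define
$$C(u)=\sum_{t:\,u_t=1}\Pr\{Q_t=0\},\qquad Q_1=0.$$
An empty start maximizes every idle probability. Hence, for concatenated words,
$$C(uz)\le C(u)+C(z).\tag{2}$$

The *regular schedule* of rational density $\theta\in(0,1]$ listens in slots $\lfloor j/\theta\rfloor$, $j\ge1$. For $\theta=0$ it never listens. Let $w(\theta)$ be its long-run cost $C$ per slot. If $\bar\mu>\lambda$, the queue observed once per period is an ergodic Markov chain. Otherwise that chain is null recurrent or transient, and $w(\theta)=0$.

**Theorem 1.** *Every word $u$ of length $n$ with $\ell$ ones satisfies*
$$C(u)\ge n\,w(\ell/n).\tag{3}$$
*The function $w$ extends to a continuous convex function on $[0,1]$. Replacing $\lambda$ by $\lambda'$ changes $w(\theta)$ by at most $|\lambda-\lambda'|/\mu$.*

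The proof needs four lemmas. Let $L(u)$ count the slots with $u_t=1$, $Q_t=0$ and $S_t=1$, so that $\mathbb EL(u)=\mu C(u)$.

**Lemma 1.** *Changing one $A_t$ or one $S_t$ changes $L(u)$ by at most $1$.*

*Proof.* Changing $S_t$ when $Q_t=0$ affects only slot $t$. Any other change produces two queues that differ by one at time $t+1$. They differ by one until service is first offered while the smaller is empty, and they agree afterwards. The counts can differ only in that slot. ∎

For a sequence $F=(F(0),F(1),\dots)$, define
$$(\mathsf DF)(i)=F(i+1)-F(i),\qquad (\mathsf AF)(i)=(1-\lambda)F(i)+\lambda F(i-1),$$
where entries of index $-1$ are zero. Put $K_0=\mathsf A(I+p\mathsf D)$ and $K_1=\mathsf A(I+\mu\mathsf D)$. By (1), the distribution function $F_t$ of $Q_t$ satisfies $F_{t+1}=K_{u_t}F_t$.

For an arbitrary initial sequence $F_1=F$, use the same recursion to define $C(F,u)=\sum_{t:u_t=1}F_t(0)$. This is linear in $F$ and nonnegative for $F\ge0$. Also $C(u)=C(\mathbf 1,u)$, where $\mathbf 1=(1,1,\dots)$.

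Direct calculation gives $(\mathsf{DA}-\mathsf{AD})F=\lambda F(0)\,(1,0,0,\dots)$. With $J=\mathsf A(1,0,0,\dots)$, it follows that
$$K_1K_0F-K_0K_1F=d\lambda F(0)J.\tag{4}$$
Thus, for any word $z$, postponing a listening slot by one changes the cost by
$$C(F,01z)-C(F,10z)=p(1-\lambda)[F(1)-F(0)]-\lambda F(0)[1-d\,C(J,z)].\tag{5}$$
For a finitely supported $H\ge0$, the maps $K_0$ and $K_1$ lower $\sum_iH(i)$ by $pH(0)$ and $\mu H(0)$, respectively. In particular, $C(J,z)\le1/\mu$.

For $H\ge0$ and $F>0$ entrywise, write $H\succeq F$ if $H(i)/F(i)$ is nonincreasing in $i$. This relation is transitive.

**Lemma 2.** *Let $F>0$ and $b\in\{0,1\}$.*

*(i) If $H\succeq F$, then $K_bH\succeq K_bF$ and $(K_bH)(0)/(K_bF)(0)\le H(0)/F(0)$.*

*(ii) $J\succeq K_bF$ and $K_1K_0F\succeq K_0K_1F$.*

*(iii) If $Y\ge0$ and $Y(0)=0$, then $C(Y,10^hz)\le C(Y,0^h1z)$ for all $h\ge0$ and all words $z$.*

*Proof.* Each factor of $K_b$ replaces the ratio at $i$ by a weighted average of two adjacent ratios. These are the ratios at $i,i+1$ for the service factor and at $i-1,i$ for $\mathsf A$, except that $\mathsf A$ leaves the ratio at $0$ unchanged. So each factor preserves $\succeq$ and does not raise the ratio at $0$. This proves (i).

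The sequence $(1,0,0,\dots)$ is $\succeq$ every positive sequence. Applying $\mathsf A$ gives $J\succeq K_bF$, and (4) gives the rest of (ii).

In (iii), the first listening slot of $10^hz$ costs $Y(0)=0$, while that of $0^h1z$ has nonnegative cost. By (4), the sequence entering $z$ is entrywise no larger after $10^h$ than after $0^h1$. ∎

From now on we also describe a word by the increasing vector of positions of its ones. Trailing zeros do not affect the cost.

**Lemma 3.** *Let $y\le x$ coordinatewise be position vectors of length $\ell$, and put $x^{(i)}=(y_1,\dots,y_i,x_{i+1},\dots,x_\ell)$. Suppose that $F>0$ and $C(F,x^{(i)})\ge C(F,x)$ for all $i$. Then $C(H,y)\ge C(H,x)$ for every $H\succeq F$.*

*Proof.* Evolve $F$ and $H$ along $y$, and let $\rho_i=H_{y_i}(0)/F_{y_i}(0)$. By Lemma 2(i), $\rho_1\ge\dots\ge\rho_\ell\ge0$, and $Y=\rho_iF_{y_i}-H_{y_i}$ is nonnegative with $Y(0)=0$.

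The words $x^{(i-1)}$ and $x^{(i)}$ agree with $y$ before slot $y_i$. From that slot on they read $0^h1z$ and $10^hz$, where $h=x_i-y_i$. Lemma 2(iii) and linearity give
$$C(H,x^{(i)})-C(H,x^{(i-1)})\ge\rho_i\,[C(F,x^{(i)})-C(F,x^{(i-1)})].$$
Summing by parts, with $\rho_{\ell+1}=0$, we obtain
$$C(H,y)-C(H,x)\ge\sum_{i=1}^{\ell}(\rho_i-\rho_{i+1})[C(F,x^{(i)})-C(F,x)]\ge0.\qquad∎$$

**Lemma 4.** *Let $\theta\in(0,1)$ be rational with $\bar\mu>\lambda$. Among all $1\le x_1<\dots<x_\ell$ with $x_j\le\lfloor j/\theta\rfloor$ for every $j$, the cost $C(x)$ is minimized by $x_j=\lfloor j/\theta\rfloor$.*

*Proof.* Write $\theta=k/N$ in lowest terms, and define
$$y^c_j=\lfloor(jN+c)/k\rfloor,\qquad c,j\in\mathbb Z.$$
Every $c$ is an integer combination of $N$ and $k$. Hence the two-sided words $y^c$ are all shifts of one word of period $N$.

*Step 1: a neutral exchange.* The difference $y^{c+1}_j-y^c_j$ equals $1$ if $k$ divides $jN+c+1$, and equals $0$ otherwise. The first case occurs for exactly one residue of $j$ modulo $k$. Take such a $j$ and put $t=y_j^c$. Then $jN+c+1=k(t+1)$, and $N>k$ gives $y^c_{j+1}\ge t+2$. So, in blocks of length $N$ aligned at $t$, the word $y^c$ repeats a block $10v$ and $y^{c+1}$ repeats $01v$.

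Let $\Phi>0$ be the steady-state distribution function at the start of a block when $01v$ is repeated. Let $\Gamma$ be the finite, nondecreasing limit of $C(J,v(10v)^R)$ as $R\to\infty$. We claim that
$$p(1-\lambda)\Big[\frac{\Phi(1)}{\Phi(0)}-1\Big]=\lambda(1-d\Gamma).\tag{6}$$
Turn $(10v)^R$ into $(01v)^R$ one block at a time, from left to right. The $i$th change of cost is (5), with $F$ the distribution function after $(01v)^{i-1}$ and $z=v(10v)^{R-i}$. Here $F\to\Phi$ as $i\to\infty$, and $C(J,z)\to\Gamma$ as $R-i\to\infty$. The total change is $o(R)$, because the two periodic words are shifts of each other and the chain is ergodic. Dividing by $R$ and letting $R\to\infty$ proves (6).

*Step 2: a contact point.* Among the minimizers choose $x$ with the largest $\sum_ix_i$. Suppose that $x\ne(y_1^0,\dots,y_\ell^0)$. Let $c$ be the largest integer with $y^c_i\le x_i$ for all $1\le i\le\ell$. Then $c\le-1$. Let $j\in\{1,\dots,\ell\}$ be the least index with $y^{c+1}_j>x_j$, and put $t=x_j$. Then
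$$y^c_j=t,\qquad y_j^{c+1}=t+1\le y_j^0,$$
so Step 1 applies to $c$ and $j$. If $j<\ell$, then also $x_{j+1}\ge y^c_{j+1}\ge t+2$. Moving $x_j$ to $t+1$ is therefore feasible. We show that this move does not raise the cost. Let $F_1,F_2,\dots$ be the distribution functions under $x$.

*Step 3: the past.* Put $\tau=y_0^{c+1}+1\le1$, and pad $x$ with zeros before slot $1$. In slots $\tau,\dots,t-1$, the ones of $y^{c+1}$ lie at $y_i^{c+1}\le x_i$ for $1\le i<j$. On these slots, $x$ is thus obtained from $y^{c+1}$ by exchanges $10\to01$.

Start both words in slot $\tau$ from the periodic steady state of $y^{c+1}$. In slot $t$, the word $y^{c+1}$ gives $\Phi$. By Lemma 2(i) and (ii), $x$ gives a sequence $\succeq\Phi$. Since $\mathbf 1$ is $\succeq$ every positive distribution function, this remains true if the queue under $x$ is reset to empty in slot $1$. Hence $F_t\succeq\Phi$, and
$$F_t(1)/F_t(0)\le\Phi(1)/\Phi(0).\tag{7}$$

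*Step 4: the future.* Let $z$ and $z'$ be the words starting in slot $t+2$ with ones at $x_{j+1},\dots,x_\ell$ and at $y^c_{j+1},\dots,y^c_\ell$, respectively. Every vector
$$(x_1,\dots,x_j,\;y^c_{j+1},\dots,y^c_i,\;x_{i+1},\dots,x_\ell)$$
is feasible, so it costs at least $C(x)$. By Lemma 2(ii), $J\succeq F_{t+2}$. Lemma 3, applied from slot $t+2$, gives
$$C(J,z)\le C(J,z')\le\Gamma,\tag{8}$$
where the last inequality holds because $z'$ is a prefix of $v\,10v\,10v\cdots$.

Substituting (7) and (8) into (5) and using (6), we find that the move does not raise the cost. It raises $\sum_ix_i$, which contradicts the choice of $x$. ∎

*Proof of Theorem 1.* Put $\theta=\ell/n$. If $\theta=0$ or $\bar\mu\le\lambda$, then $w(\theta)=0$. If $\theta=1$, then (3) follows from (2).

Otherwise choose an integer $h$ with $h(1/\theta-1)\ge n$. In the word $1^hu^R$, the $(h+i)$th one has position at most $h+n+i/\theta\le(h+i)/\theta$. So this word is feasible in Lemma 4. With (2), we get
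$$h+R\,C(u)\ge C(1^hu^R)\ge Rn\,w(\theta)-o(R).$$
Letting $R\to\infty$ proves (3).

Applying (2) and (3) to a concatenation of two long regular words shows that $w$ is convex on the rationals. By Lemma 1, changing one letter of a word changes $L$ by at most $2$, and so changes $C$ by at most $2/\mu$. With (3), this makes $w$ Lipschitz on the rationals, so it extends to $[0,1]$. Finally, couple two arrival sequences so that they differ in each slot with probability $|\lambda-\lambda'|$. Lemma 1 gives the last assertion. ∎

Applying (3) and Jensen's inequality to a long word of independent Bernoulli$(\theta)$ letters gives
$$w(\theta)\le w^\circ(\theta):=\theta\,(1-\lambda/\bar\mu)^+.\tag{9}$$

*Remark.* The cost $C$ is not multimodular in general. Multimodularity [8] would make the mixed difference of the two exchanges $10\to01$ in the word $10\,0^h\,10\,1^R$ nonpositive. Let $\mu>\lambda$. Then $K_1^RJ$ is the law of a random walk with negative drift, killed below zero, so $C(J,1^R)\to1/\mu$. By (5), the mixed difference tends to
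$$d\lambda p\,\{(1-\lambda)[H(1)-H(0)]-\lambda H(0)/\mu\},\qquad H=K_0^hJ.$$
As $p\to0$ with $\mu$ fixed, $H(1)/H(0)\to(h+1)\lambda/(1-\lambda)$. The expression is therefore positive for large $h$ and small $p$.

### B. Secondary User Operation

Consider a policy that keeps the primary and relaying queues stable. Choose a sequence of horizons along which all the expected time fractions below converge. Let $\theta$ be the fraction of listening slots. For a given band, let $\iota$ be the fraction of slots in which the band is idle and the secondary user listens.

Packets are admitted at rate $a=\alpha q(\theta-\iota)$. Stability of the primary queue makes the idle fraction equal to $1-(\lambda-a)/p$. Of this, $\iota$ is lost to listening and at least $a/r$ is needed for relaying. Therefore
$$\sigma\le1-\theta-\frac\lambda p+\frac\kappa p(\theta-\iota),\qquad \kappa=p+\alpha q\Big(1-\frac pr\Big)\le\mu.\tag{10}$$
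Replacing $\iota$ by $w(\theta)$, which depends on $\alpha$, we define
$$g(\theta,\alpha)=1-\theta-\frac\lambda p+\frac\kappa p\big(\theta-w(\theta)\big),\qquad g^*(\theta)=\sup_{0\le\alpha\le1}g(\theta,\alpha).\tag{11}$$

**Theorem 2.** *Let $M$ and the band parameters be arbitrary.*

*(a) Suppose that $0\le\sigma_m<g_m^*(\theta)$ for all $m$ and some $\theta\in[0,1]$. Then a policy with a regular schedule keeps the primary and relaying queues stable, with spare airtimes at least $\sigma_m$.*

*(b) Every policy that keeps these queues stable satisfies, with $\theta$ its listening fraction,*
$$\sum_{m=1}^Mp_m\big(\sigma_m-g_m^*(\theta)\big)^+\le\sqrt{M\ln2}.\tag{12}$$
*If the modes are fixed in advance, possibly by independent randomization, the right side can be replaced by $0$.*

*Proof.* (a) Choose $\alpha_m$ with $g_m(\theta,\alpha_m)>\sigma_m$. By continuity we may take $\theta$ rational. On each band $\bar\mu>\lambda$, since otherwise $w=0$ and
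$$g=(\bar\mu-\lambda)/p-\alpha q\theta/r\le0.$$
So the primary queues are stable under the regular schedule, and $\iota=w(\theta)$. Each band is idle in a transmit slot for a fraction $g+a/r$ of the time. Assign each such slot to relaying by an independent coin. Choose its bias so that the assigned fraction exceeds $a/r$ and the remainder exceeds $\sigma$. Loynes' theorem gives stability of the relaying queue.

(b) Fix a horizon $n$. For each band and slot, generate the arrival and the service indicators of both modes in advance. This defines $L_m(u)$ simultaneously for all $2^n$ words $u$. For a set $B$ of bands, put
$$Z(u)=\sum_{m\in B}\big[\mu_mC_m(u)-L_m(u)\big].$$
For fixed $u$, $Z(u)$ has mean zero and depends on at most $2nM$ independent indicators. Lemma 1 and the bounded differences inequality give $\mathbb Ee^{\beta Z(u)}\le e^{nM\beta^2/4}$. Let $U$ be the word actually chosen. With $\beta=2\sqrt{(\ln2)/M}$,
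$$\mathbb EZ(U)\le\frac1\beta\ln\sum_u\mathbb Ee^{\beta Z(u)}\le n\sqrt{M\ln2}.$$

By causality, $\mathbb EL_m(U)=\mu_m\sum_{t\le n}\Pr\{U_t=1,Q_{m,t}=0\}$. By Theorem 1 and Jensen's inequality, $\mathbb EC_m(U)\ge n\,w_m(n^{-1}\sum_{t\le n}\mathbb EU_t)$. Divide by $n$ and pass to the limit, taking $B=\{m:w_m(\theta)>\iota_m\}$. This yields
$$\sum_m\mu_m\big(w_m(\theta)-\iota_m\big)^+\le\sqrt{M\ln2}.$$
For modes fixed in advance, $\mathbb EZ(U)=0$, and the sum vanishes.

On a band with $\kappa\ge0$, (10) gives $p(\sigma-g^*(\theta))\le\mu(w(\theta)-\iota)^+$. On a band with $\kappa<0$, it gives $\sigma\le1-\theta-\lambda/p\le g(\theta,0)$. Summing over the bands proves (12). ∎

We now take the primary users to be symmetric, with common parameters $\lambda,p,q,r$ and $r>p$. A policy may still treat the bands differently. A secondary packet sent over $i$ merged bands succeeds with probability $f_i$, and we assume $f_i\to1$. This holds for the Rayleigh model of [6] with a fixed packet size and a fixed width per band.

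For this symmetric network, $\mu$, $\kappa$, $\bar\mu$ and $w$ refer to $\alpha=1$, and $g(\theta)=g(\theta,1)$. The optimization problem is
$$G(\lambda,\lambda_{\rm s})=\max_{0\le\theta\le1-\lambda_{\rm s}}g(\theta).\tag{13}$$
By Theorem 1, it is a concave problem in one variable.

**Theorem 3.** *For the symmetric network and $\lambda_{\rm s}\in[0,1)$, the equation $G(\lambda,\lambda_{\rm s})=0$ has a unique root $\lambda^*(\lambda_{\rm s})$.*

*(a) If $\lambda<\lambda^*(\lambda_{\rm s})$, a regular schedule with full admission stabilizes all queues for all sufficiently large $M$. If also $\lambda_{\rm s}=0$, it does so for every $M$.*

*(b) If any policy stabilizes all queues with $M$ bands, then*
$$\lambda\le\lambda^*(\lambda_{\rm s})+\frac{r\mu}{pq}\sqrt{\frac{\ln2}{M}}.\tag{14}$$

*Proof.* By Theorem 1, $g(\theta)$ is Lipschitz in $\lambda$, uniformly in $\theta$. It decreases in $\lambda$ at rate at least
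$$\frac1p-\frac{\kappa}{p\mu}=\frac q{r\mu}.\tag{15}$$
The same holds for $G$. For $\lambda<p$ we have $G\ge g(0)>0$, and for $\lambda>\mu$ we have $G<0$. So the root exists and is unique.

(a) Choose a rational $\theta<1-\lambda_{\rm s}$ with $g(\theta)>0$. Use the construction in Theorem 2(a) with $\alpha=1$ and a positive spare airtime. This settles the case $\lambda_{\rm s}=0$. Since the schedule is deterministic, the bands are spare independently in each transmit slot. Each is spare with a probability bounded below independently of $M$. Merge all spare bands. The secondary service rate tends to $1-\theta>\lambda_{\rm s}$ as $M\to\infty$, and Loynes' theorem applies.

(b) We first show that partial admission is unnecessary. Let $w_\alpha$ denote the waste function for the factor $\alpha$. In a regular word of density $\theta$, replace each one by a zero independently with probability $1-\alpha$. Under the thinned word with full admission, the queue has the same law as under the original word with factor $\alpha$. The thinning of slot $t$ is independent of $Q_t$. Theorem 1 and Jensen's inequality therefore give
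$$w(\alpha\theta)\le\alpha w_\alpha(\theta)\le w_\alpha(\theta),$$
and continuity extends this to all $\theta$. Rearranging (11) and using $r>p$,
$$g(\theta,\alpha)=1-\frac\lambda p+q\Big(\frac1p-\frac1r\Big)\big(\alpha\theta-\alpha w_\alpha(\theta)\big)-w_\alpha(\theta)\le g(\alpha\theta).$$
Stability of the secondary queue requires $\theta\le1-\lambda_{\rm s}$, so $g^*(\theta)\le G$. Since $\sigma_m\ge0$, (12) gives $G\ge-p^{-1}\sqrt{(\ln2)/M}$. Now (15) gives (14). ∎

### C. Comparison with Full-Duplex Operation

In the protocol of [6], taken with $M$ bands, every busy band is overheard. Idle bands are assigned at random, with probabilities that depend on the set of idle bands. We say that it *supports* a rate vector if, for some choice of its parameters, every queue with positive input has a mean service rate above its arrival rate.

For symmetric users with full admission and $\lambda_{\rm s}=0$, the condition is $q\lambda/\mu<r(1-\lambda/\mu)$. Equivalently,
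$$\lambda<\lambda_{\rm FD}=\frac{\mu r}{q+r}.$$

**Theorem 4.** *For the symmetric network with $r>p$,*
$$\lambda^\circ\le\lambda^*(0)\le\lambda^\circ+\frac{r\mu^2}{q},\qquad\text{where}\quad \lambda^\circ=\frac{\mu^2r}{\big(q+\sqrt{\mu r-pq}\,\big)^2}.\tag{16}$$

If $p,q,r$ are all multiplied by $\varepsilon$, then $\lambda^\circ$ is multiplied by $\varepsilon$ and the error term by $\varepsilon^2$. So $\lambda^*(0)/\lambda^\circ\to1$ as $\varepsilon\to0$. When the direct link is also negligible, the two formulas reduce to
$$\frac1{\lambda_{\rm FD}}=\frac1q+\frac1r,\qquad\frac1{\sqrt{\lambda^\circ}}=\frac1{\sqrt q}+\frac1{\sqrt r}.$$

*Proof.* Define $g^\circ$ by replacing $w$ with $w^\circ$ in $g$. We claim that
$$g^\circ\le g\le g^\circ+\mu.\tag{17}$$
The first inequality is (9). For the second, it suffices to treat rational $\theta>0$ with $\bar\mu>\lambda$.

Let $\pi_t$ be the steady-state idle probability under the regular schedule $u$, and let $\langle\cdot\rangle$ denote the average over a period. Put $\Delta=\langle(\theta-u_t)\pi_t\rangle$. The flow balance $\lambda=p(1-\langle\pi_t\rangle)+q(\theta-w)$ gives $\Delta=\bar\mu(w^\circ-w)/p$.

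The first $t$ slots contain $\lceil(t+1)\theta\rceil-1$ ones. Hence $u_t-\theta=\xi_t-\xi_{t-1}$ for a periodic sequence with $|\xi_t|\le1/2$. Since $\pi_{t+1}\ge(1-\lambda)\pi_t$,
$$\Delta=\langle\xi_t(\pi_{t+1}-\pi_t)\rangle\le\tfrac12\langle|\pi_{t+1}-\pi_t|\rangle=\langle(\pi_t-\pi_{t+1})^+\rangle\le\lambda.$$
Thus $g-g^\circ=\kappa\Delta/\bar\mu\le\kappa\le\mu$, which proves (17).

Now let $p\le\lambda\le\kappa$. Where $\bar\mu\le\lambda$, the function $g^\circ$ increases with $\theta$. Where $\bar\mu\ge\lambda$, substituting $\theta=(\bar\mu-p)/q$ gives
$$g^\circ=\frac{\kappa+\lambda-\bar\mu-\kappa\lambda/\bar\mu}{q}-\frac{\lambda-p}{r}.$$
This is largest at $\bar\mu=\sqrt{\kappa\lambda}\in[\lambda,\mu]$, so
$$\max_\theta g^\circ=\frac{(\sqrt\kappa-\sqrt\lambda)^2}{q}-\frac{\lambda-p}{r}.$$
The right side is positive at $\lambda=p$ and negative at $\lambda=\kappa$. With $X=\lambda^{-1/2}$, it has the sign of $r\mu X^2-2r\sqrt\kappa X+r-q$. Its zero in $(p,\kappa)$ thus corresponds to the larger root $X=(q+\sqrt{r\kappa})/(\mu\sqrt r)$. Since $r\kappa=\mu r-pq$, this zero is $\lambda^\circ$. By (17), $0\le G(\lambda^\circ,0)\le\mu$, and (15) gives (16). ∎

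**Theorem 5.** *Let $M$ and all link parameters be arbitrary. If the full-duplex protocol supports $(\lambda_1,\dots,\lambda_M,\lambda_{\rm s})$, then a half-duplex policy that alternates between the two modes stabilizes $\frac12(\lambda_1,\dots,\lambda_M,\lambda_{\rm s})$. No factor larger than $\frac12$ holds for all networks, even if every half-duplex policy is allowed.*

*Proof.* Keep the full-duplex admission factors, and write $\mu=p+\alpha q$ for a given band. Its primary queue is stable, because $\lambda/2<(\mu+p)/2$. Let $b_1$ and $b_0$ be its steady-state busy probabilities in listening and transmit slots. Flow balance gives $\mu b_1+pb_0=\lambda$, and (9) gives $b_1\ge\lambda/(\mu+p)$. Hence
$$b_0\le b_1\le\lambda/\mu.$$
The admission rate $\alpha qb_1/2$ is therefore at most half its full-duplex value.

In a transmit slot the bands are idle independently, each with at least its full-duplex idle probability $1-\lambda/\mu$. Discard idle bands independently so as to match that probability, and apply the full-duplex assignment rule to the rest. Every queue at the secondary user then receives exactly half its full-duplex service rate. Loynes' theorem gives stability.

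For sharpness, take symmetric users with $q=r=\varepsilon$, $p=\varepsilon^2$ and $\lambda_{\rm s}=0$. With $\mu=p+q$, we have $\lambda_{\rm FD}=\mu/2$ and $\lambda^\circ=\mu(1+\varepsilon)/4$. By (14) and (16), every stabilizable $\lambda$ satisfies
$$\frac{\lambda}{\lambda_{\rm FD}}\le\frac{1+\varepsilon}{2}+2\mu+\frac{2}{\varepsilon^2}\sqrt{\frac{\ln2}{M}}.$$
Let $M\to\infty$ and then $\varepsilon\to0$. ∎

## IV. Numerical Results

We give every band the parameters of the first primary user in the comparison with prioritized relaying in [6]. These are $p=0.2$, $q=0.8\times0.6=0.48$ and $r=0.6$. We set $\lambda_{\rm s}=0$. The rounded values below are illustrations and are not used in any proof.

For $\theta=1/N$ and $\bar\mu>\lambda$, the standard generating-function solution of the periodic queue gives
$$w(1/N)=\frac{\bar\mu-\lambda}{\mu\prod_{j=1}^{N-1}\big(1-\chi(\zeta_j)\big)},\qquad \chi(\zeta)=(1-\lambda+\lambda\zeta)\Big(1-p+\frac p\zeta\Big).$$
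Here the $\zeta_j$ are the roots in the open unit disc of $(1-\lambda+\lambda\zeta)(1-\mu+\mu/\zeta)\chi(\zeta)^{N-1}=1$. Table I lists the resulting loads, which hold for every $M$.

**Table I.** Maximum primary load per band, in packets per slot.

| Scheme | Load |
|---|---|
| No cooperation | 0.200 |
| Half duplex, listening in every second slot | 0.255 |
| Half duplex, best independent coin tossing ($\lambda^\circ$) | 0.257 |
| Half duplex, listening in every third slot | 0.264 |
| Full duplex [6] | 0.378 |

At $\lambda=0.285$, the values of $g$ at $\theta=0.177,\ 1/3,\ 1/2,\ 1$ are about $-0.14,\ -0.06,\ -0.06,\ -0.34$. Concavity then makes $g$ negative on all of $[0,1]$. So $\lambda^*(0)$ lies between about $0.264$ and $0.285$. With many such bands, a half-duplex user keeps less than half of the increase in primary load that full-duplex relaying provides, however it schedules its modes.

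## V. Conclusion

We have studied the multi-band cooperative network of [6] without its full-duplex assumption. With constant admission factors, regular listening approaches the best spare airtimes among patterns fixed in advance, for any number of bands. For many identical bands with a relay link better than the direct link, it is asymptotically optimal among all causal scheduling rules. The limiting stability region then follows from a concave problem in one variable. Over all networks, the fraction of the full-duplex protocol's region that can be guaranteed is exactly one half.

Two questions remain open. The bound on adaptive scheduling is informative only for large $M$, so it does not determine the adaptive half-duplex region for two bands. Our converse also does not cover admission decisions that depend on the primary queues.
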